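\documentclass[11pt, oneside]{article}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}

\newtheorem{theorem}{Result}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\logit}{\operatorname{logit}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\qed}{\hfill$\square$\medskip}

\title{The smallest shared component for doubly robust estimation of a causal effect with missing confounders: the categorical case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a confounder is missing at random, the nuisance functions that adjust for missingness and for confounding restrict one another. \citet{Evans} obtained a coherent doubly robust estimator at the price of a shared component: both of their submodels require the odds ratio between the treatment and the missing confounder. We determine how small the shared component can be when the missing confounder takes $k\ge2$ values, the outcome takes $r\ge2$ values, and the fully observed confounders are continuous. The odds ratio then consists of $k-1$ functions. For the average causal effect, the least number of shared full data functions is $\min\{k-1,(\lfloor3k/2\rfloor+1-r)_+\}$ if the submodels share no missingness probability, $(k+1-r)_+$ if they share one, and zero if they share two. For the effect of treatment on the treated, nothing needs to be shared. Coherent quadruple robustness is possible exactly when $r>3k/2$ for the first effect and $r>k$ for the second. The lower bounds hold for every smooth parametrization of the full data law and every uniformly consistent estimator, provided that each modeled function has a free intercept and the others are unrestricted. The bounds are attained by parametrizations that are variation independent in a neighborhood of almost every law. The construction for the effect on the treated extends to continuous data.
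\end{abstract}

\section{Introduction}

A doubly robust estimator gives the analyst two chances to obtain a valid estimate of a causal effect. With complete data, it is enough to model either the propensity score or the outcome regression correctly \citep{Bang}. These two functions are variation independent, so the two chances rest on separate assumptions. The same holds for the missingness mechanism and the full data law when data are missing at random \citep{RRZ,Bang}.

The situation changes when the missing variable is a confounder. \citet{Williamson} gave an estimating function that is unbiased if one of two models for confounding and one of two models for the missing data are correct. We call this quadruple robustness. \citet{Evans} observed that the imputation model restricts both the propensity score and the outcome model, so that the four models may contradict each other. Using the odds ratio parametrization of \citet{Chen}, they built a coherent likelihood and an estimator with two submodels. Both submodels require a correct model for the odds ratio between the treatment and the missing confounder. They argued that no more than double robustness can be achieved. Their estimand was the effect of treatment on the treated, and they noted that the same approach serves for the average causal effect.

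Later work has changed the factorization or the missing data assumptions. \citet{Levis} factor the observed data likelihood into variation independent terms and derive an efficient estimator; see also \citet{Benz}. \citet{Wen} obtain doubly robust estimators when missingness is conditionally independent of the outcome. \citet{Bolouri} establishes sequential multiple robustness under monotone missingness, and cautions that a given specification may not attain every configuration in which the estimating equation is unbiased. General conditions for double robustness have been studied by \citet{RR2001}, \citet{Rotnitzky} and \citet{Ying}. These results do not say how much two submodels must share when the parametrization is free to be chosen. The choice can matter: in the semiparametric odds ratio model, double robustness is absent under one parametrization and present under another \citep{RR2001,Chen,TRR}.

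In this paper we find the exact minimum for a missing confounder with $k$ levels and an outcome with $r$ levels. We allow any smooth parametrization of the full data law given a continuous vector of observed confounders, even one defined only locally, and any division of the missingness probabilities between the submodels. We require uniform consistency under working models that have free intercepts. For the average causal effect, with no missingness probability shared, the odds ratio parametrization is optimal exactly when $r\le\lfloor k/2\rfloor+2$. In particular it is optimal for a binary outcome. Beyond that point each additional outcome level removes one shared function, until none is left. For the effect on the treated the odds ratio can be dispensed with for every $k$ and $r$. We also find the exact thresholds for quadruple robustness. The constructions are variation independent near almost every law. The main work is in the lower bound, which rests on a description of all lines along which the causal effect is affine.

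\section{Preliminaries}

\subsection{Full Data Setting}

Consider a binary treatment $A$, an outcome $Y$ with potential values $Y_0$ and $Y_1$, and confounders $(L,C)$. The estimands are the average causal effect $\Delta=E(Y_1-Y_0)$ and the effect of treatment on the treated $\Delta_1=E(Y_1-Y_0\mid A=1)$. Write
\[
p=\pr(A=1\mid L,C),\qquad m_a=E(Y\mid A=a,L,C).
\]

\begin{assumption}\label{a:causal}
Identification: $Y=Y_A$, $Y_a\perp A\mid L,C$ for $a=0,1$, and $0<p<1$.
\end{assumption}

\begin{assumption}\label{a:finite}
Supports: $L$ takes $k\ge2$ values, $Y$ takes $r\ge2$ distinct real values, every value of $(A,L,Y)$ has positive probability given $C$, and $C$ has a fixed atomless distribution.
\end{assumption}

Assumption \ref{a:finite} is in force except in Results \ref{r:ettinf}--\ref{r:binary}. Under it, the law $F_c$ of $(A,L,Y)$ given $C=c$ is a point of the open simplex $\cF\subset\RR^{2kr}$. For $F=(F_{aly})$ define
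\[
u_{al}=\sum_yF_{aly},\qquad p_l=\frac{u_{1l}}{u_{0l}+u_{1l}},\qquad m_{al}=\frac1{u_{al}}\sum_yyF_{aly}.
\]
Then $\Delta=E\{f(F_C)\}$ and $\Delta_1=E\{f_1(F_C)\}/\pr(A=1)$, where
\[
f(F)=\sum_l(u_{0l}+u_{1l})(m_{1l}-m_{0l}),\qquad f_1(F)=\sum_lu_{1l}(m_{1l}-m_{0l}).
\]
A property holds for \emph{generic} $F$ if it holds outside a relatively closed subset of $\cF$ of Lebesgue measure zero.

\subsection{Missing Data Setting}

We observe $n$ independent copies of $(C,A,Y,R,RL)$, where $R$ indicates that $L$ is recorded.

\begin{assumption}\label{a:mar}
Missing at random: $R\perp L\mid A,Y,C$, and $\pi=\pr(R=1\mid A,Y,C)>0$.
\end{assumption}

Let $t$ denote the law of $L$ given $(A,Y,C)$. We call each of the $2r$ pairs $(a,y)$ a \emph{cell}. At a given value of $C$, a cell has a probability $G_{ay}=\sum_lF_{aly}$, an imputation law $t_{ay}(l)=F_{aly}/G_{ay}$, and a missingness probability $\pi_{ay}$.

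\subsection{Working Models}\label{s:working}

Let $U\subset\cF$ be open and nonempty. A \emph{submodel} is a pair $(\theta,\cE)$, where $\theta$ is a smooth vector valued function on $U$ and $\cE$ is a set of cells. The analyst models how $\theta(F_c)$ and the probabilities $\pi_{ay}(c)$, $(a,y)\in\cE$, depend on $c$. Everything else is an unrestricted measurable function of $c$.

We suppose that the working models contain all constant functions, as they do when each modeled function has its own free intercept. They then contain the set $\mathcal M(\theta,\cE)$ of laws for which $F_c\in U$ for all $c$ and the modeled functions do not depend on $c$. We call the submodel \emph{adequate} if, for every compact $K\subset U$, some estimator of the effect is uniformly consistent over the laws in $\mathcal M(\theta,\cE)$ with $F_c\in K$ for all $c$ and $1/4\le\pi\le3/4$. As in \citet{RobinsRitov}, uniformity excludes procedures that depend on smoothing the unmodeled functions.

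A list of blocks $(\theta_0,\theta_1,\ldots)$ is \emph{coherent} on $U$ if their joint differential is surjective throughout $U$. The blocks then vary independently over a box near each point. Conversely, suppose that smooth blocks vary independently over open sets. By Sard's theorem they are coherent on some nonempty open set, so our lower bounds apply to them.

A \emph{doubly robust parametrization} consists of blocks $(\theta_0,\theta_1,\theta_2)$, coherent on some $U$, and sets of cells $\cE_1,\cE_2$, such that
\[
\big((\theta_0,\theta_1),\cE_1\big)\quad\text{and}\quad\big((\theta_0,\theta_2),\cE_2\big)
\]
are both adequate. The two submodels share $s=\dim\theta_0$ full data functions and $q=|\cE_1\cap\cE_2|$ missingness probabilities. The usual arrangement, in which one submodel specifies $\pi$ and the other leaves it unrestricted, has $q=0$.

A \emph{quadruply robust parametrization} consists of coherent blocks $(\theta_1,\theta_2,\theta_3)$ such that $(\theta_j,\text{all cells})$ and $((\theta_j,\theta_3),\emptyset)$ are adequate for $j=1,2$. This is the structure proposed by \citet{Williamson}, with arbitrary blocks in place of $p$, $m$ and $t$.

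These definitions allow a different estimator in each submodel, which strengthens the lower bounds. Section \ref{s:inference} gives a single estimator for each new construction, under general parametric working models.

\section{Reparametrization}

Our main result gives the least amount of sharing for the average causal effect. Write $x_+=\max(x,0)$. All proofs are in the supplementary materials.

\begin{theorem}\label{r:ace}
Under Assumptions \ref{a:causal}--\ref{a:mar}, the smallest $s$ among doubly robust parametrizations for $\Delta$ that share $q$ missingness probabilities is
\[
\begin{cases}
\min\big\{k-1,\ (\lfloor3k/2\rfloor+1-r)_+\big\},& q=0,\\[2pt]
(k+1-r)_+,& q=1,\\[2pt]
0,& 2\le q\le2r.
\end{cases}
\]
The lower bound holds on every nonempty open set $U$. It is attained by blocks that are coherent at generic $F$.
\end{theorem}

Four constructions attain the bound. In each, $\cE_1$ contains all cells and $(\theta_0,\theta_1)$ is equivalent to $p$. In (B)--(D), $S$ is a set of levels of $L$, $\theta_0=(p_l:l\in S)$ and $\theta_1=(p_l:l\notin S)$.

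\begin{enumerate}
\item[(A)] Let $\theta_0$ be the $k-1$ odds ratios of $A$ and $L$, and let $\theta_1$ be the propensity score at the reference level. Let $\theta_2$ consist of the laws of $L$ given $A=0$ and of $Y$ given $(A,L)$, and take $\cE_2=\emptyset$. This is the parametrization of \citet{Evans}.
\item[(B)] When $(\lfloor3k/2\rfloor+1-r)_+<k-1$, let $S$ have $(\lfloor3k/2\rfloor+1-r)_+$ elements. Let $\theta_2$ consist of $t$ and of $m_{0l},m_{1l}$ for $l\notin S$. Take $\cE_2=\emptyset$.
\item[(C)] Let $|S|=(k+1-r)_+$ and let $\cE_2$ be a single control cell. Let $\theta_2$ consist of the law of $(L,Y)$ given $A=1$, the laws $t_{0y}$ in the other control cells, and $m_{0l}$ for $l\notin S$.
\item[(D)] Proceed as in (C), with two control cells in $\cE_2$ and $S=\emptyset$.
\end{enumerate}

Construction (B) explains the factor $3/2$. Once $t$ is fixed, only the $2r-1$ degrees of freedom of $G$ remain. The propensity score uses $k$ of them, and each level outside $S$ uses two more. Result \ref{r:ace} shows that when $q=0$ no choice of coordinates improves on the better of this count and (A). For example, with $k=4$ the minimum is $3,3,3,2,1,0$ for $r=2,\ldots,7$. Construction (D) shows that this cost can be moved to the missingness mechanism: two shared missingness probabilities replace all $k-1$ odds ratios, however large $k$ is.

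The effect on the treated behaves differently, because only one feature of $t$ is needed among the treated. Let $g$ be the law of $(L,Y)$ given $A=0$ and $C$, and define the iterated regression
\[
e(Y,C)=E\{m_0(L,C)\mid A=1,Y,C\}.
\]
At a given value of $C$ its values are $e_y=\sum_lt_{1y}(l)m_{0l}$. The use of an iterated regression in place of a conditional law follows \citet{Bang}.

\begin{theorem}\label{r:ett}
Under Assumptions \ref{a:causal}--\ref{a:mar}, take $\theta_1=p$, $\theta_2=(g,e)$, $\cE_1=\{\text{all cells}\}$ and $\cE_2=\emptyset$. On the open set where $e_y$ is not constant in $y$, which contains generic $F$, this is a doubly robust parametrization for $\Delta_1$ with $s=q=0$.
\end{theorem}

The next result determines when the quadruple robustness of \citet{Williamson} can be made coherent.

\begin{theorem}\label{r:quad}
Under Assumptions \ref{a:causal}--\ref{a:mar}, a quadruply robust parametrization exists for $\Delta$ if and only if $r>3k/2$, and for $\Delta_1$ if and only if $r>k$. In these cases one may use $(p,(m_0,m_1),t)$ and $(p,m_0,t)$ respectively, which are coherent at generic $F$.
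\end{theorem}

Thus, for outcomes with few levels, the objection of \citet{Evans} applies to every smooth parametrization of the full data law. For richer outcomes it can be overcome locally by modeling only the conditional mean of $Y$. The dependence that they identified between $t$ and the whole conditional density of $Y$ remains, but the estimator does not need that density.

\section{Doubly Robust Inference}\label{s:inference}

We now allow general parametric working models in $C$. Let $\Pn$ denote the sample average. For a function $h$ of the full data, define the augmentation of \citet{RRZ},
\[
\cA h=\frac R\pi\,h-\Big(\frac R\pi-1\Big)E_t(h\mid A,Y,C).
\]
Let $\hat\cA$ be the same operator with fitted $\pi$ and $t$. The full data estimating functions are
\[
\varphi=m_1-m_0+\frac{A(Y-m_1)}p-\frac{(1-A)(Y-m_0)}{1-p},\qquad
\varphi_1=\Big\{A-\frac{(1-A)p}{1-p}\Big\}(Y-m_0).
\]

For (B)--(D) and Result \ref{r:quad}, proceed as follows. A function that appears in no submodel is given an auxiliary working model, which need not be correct.
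\begin{enumerate}
\item In each cell, fit $\pi_{ay}(C)$ by maximum likelihood, and fit $t_{ay}(\cdot\mid C)$ by maximum likelihood among the complete cases.
\item At each level $l$, fit $p_l(C)$ and $m_{al}(C)$ by solving
\begin{align*}
\Pn\hat\cA\big[I(L=l)\,d_l(C)\{A-p_l(C)\}\big]&=0,\\
\Pn\hat\cA\big[I(A=a,L=l)\,d_{al}(C)\{Y-m_{al}(C)\}\big]&=0,
\end{align*}
where $d_l$ and $d_{al}$ are chosen vectors of the dimension of the corresponding parameter.
\item Set $\hat\Delta=\Pn\hat\cA\hat\varphi$ and $\hat\Delta_1=\Pn\hat\cA\hat\varphi_1/\Pn A$.
\end{enumerate}
In (C) and (D), the law of $(L,Y)$ given $C$ among the treated is instead fitted by observed data maximum likelihood, and it supplies $t$ and $m_1$ in that arm.

By \emph{standard regularity conditions} we mean the usual conditions for Z-estimators \citep[Theorem 5.21]{vdV}. The stacked estimating functions are square integrable and locally Lipschitz in the parameters, with a square integrable Lipschitz constant. Each population equation in turn has a unique root, to which the estimate converges. The derivative of the stacked population equations at that root is nonsingular.

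\begin{theorem}\label{r:inf}
Suppose that Assumptions \ref{a:causal}--\ref{a:mar} and standard regularity conditions hold. Suppose that in each cell the model for $\pi_{ay}$ or for $t_{ay}$ is correct, and that at each level the model for $p_l$ or those for both $m_{0l}$ and $m_{1l}$ are correct. Then $\hat\Delta$ is consistent and asymptotically normal. The same holds for $\hat\Delta_1$, with no condition on $m_{1l}$. When the treated law is fitted jointly, correctness of its $t$ and $m_1$ means correctness of that joint model.
\end{theorem}

The estimating function here is that of \citet{Williamson}, and Result \ref{r:inf} is the familiar unbiasedness argument applied by cell and by level. It shows that the minimal parametrizations support root-$n$ inference.

For Result \ref{r:ett}, $L$ and $Y$ may be of any type. Fit $\pi$ by maximum likelihood, and fit $p$ among the complete cases with weights $1/\hat\pi$. Fit $g$ by observed data maximum likelihood among the controls, which gives $\hat m_0$ and $\hat t$ in that arm. Fit $e$ by least squares regression of $\hat m_0(L,C)$ on $(Y,C)$ among the treated complete cases. Define
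\begin{equation}\label{e:ett}
\tilde\Delta_1=\frac1{\Pn A}\,\Pn\left[A\Big\{Y-\hat e-\frac R{\hat\pi}(\hat m_0-\hat e)\Big\}-(1-A)\,\hat\cA\Big\{\frac{\hat p}{1-\hat p}(Y-\hat m_0)\Big\}\right].
\end{equation}

\begin{theorem}\label{r:ettinf}
Under Assumptions \ref{a:causal} and \ref{a:mar} and standard regularity conditions, $\tilde\Delta_1$ is consistent and asymptotically normal if the working models are correct for (i) $\pi$ and $p$, or (ii) $g$ and $e$, or (iii) $\pi$ and $g$. If all four are correct, it attains the efficiency bound of the nonparametric model.
\end{theorem}

Neither (ii) nor (iii) requires a correct model for the odds ratio of $A$ and $L$.

\section{Examples with a Continuous Outcome}

The coherence in Results \ref{r:ett} and \ref{r:quad} is local. With a real valued outcome, two familiar families of working models are compatible over explicit ranges. The first example concerns (\ref{e:ett}).

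\begin{theorem}\label{r:cont}
Let $\pi$, $p$ and $g$ be given, with $\pi>0$ and $0<p<1$. Suppose that for each $c$ the variable $m_0(L,c)$ is nondegenerate under $g$ and
\[
E_g\big\{(1+|m_0|)\,p/(1-p)\mid C=c\big\}<\infty .
\]
Let $e(y,c)=\beta_0(c)+\beta_1(c)y$, with $\beta_1(c)\ne0$ for all $c$. Then some law has these four components, and under it $Y$ is continuously distributed given $A=1$ and $C$.
\end{theorem}

The integrability condition always holds for a bivariate normal $g$ and a propensity score that is logistic and linear in $L$. The simulation designs of \citet{Evans} have such a $g$, and a linear $e$ with slope about $0.49\times0.41$. For these models (\ref{e:ett}) has essentially the form of their closed form estimator. The difference is that the arms are fitted separately and only one regression is assumed among the treated. By Result \ref{r:cont}, this leaves the propensity score free, apart from integrability.

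The second example concerns quadruple robustness with a binary $L$ and the main effects models
\begin{align*}
\logit\pr(L=1\mid A,Y,C)&=\phi_0+\phi_1A+\phi_2Y+\phi_3C,\\
\logit\pr(A=1\mid L,C)&=\lambda_0+\lambda_1L+\lambda_2C,\\
E(Y\mid A,L,C)&=\nu_0+\nu_1A+\nu_2L+\nu_3C.
\end{align*}
\citet{Evans} use the first two models, with a binary outcome, to illustrate incompatibility. With a continuous outcome, all three hold together on an open set of coefficients.

\begin{theorem}\label{r:binary}
Suppose that $\phi_2\ne0$. The three models hold simultaneously for some law in which $Y$ has a positive density on $\RR$ given $(A,L,C)$ if and only if
\[
|\lambda_1-\phi_1-\phi_2\nu_1|<\phi_2\nu_2 .
\]
\end{theorem}

\section{Discussion}

The dependence between the models for confounding and for missing data has a cost that varies with the estimand. For the effect on the treated, a different choice of nuisance functions removes it at generic laws. For the average causal effect with an outcome that has few levels, no smooth parametrization of the full data law removes it, even locally. Result \ref{r:ace} gives its exact size and shows how it can be exchanged for shared assumptions about missingness.

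The lower bounds have three limits. They concern categorical $L$ and $Y$. They assume that each modeled function has a free intercept, so they do not cover working models that also restrict how these functions vary across the levels of $(A,L,Y)$. They also assume that the missingness mechanism and the full data law have separate parameters. On the other side, we do not claim that the new blocks of Section 3 are variation independent over the whole simplex, although the unbiasedness behind Results \ref{r:inf} and \ref{r:ettinf} does not require genericity. It would be useful to know the corresponding limits for the average causal effect with a continuous missing confounder and working models that are parametric in that confounder.

\newpage

\begin{center}
\Huge{\textit{Supplementary Materials}}
\end{center}

\section*{A Necessary Condition for Adequacy}

We extend $f$ and $f_1$ to the positive orthant of $\RR^{2kr}$ by their defining formulas. They are homogeneous of degree one. For a block $\theta$ with surjective differential, put
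\[
V(\theta,F)=\RR F\oplus\ker d\theta(F),
\]
where the kernel is taken in the tangent space of $\cF$. This subspace of $\RR^{2kr}$ has codimension $\dim\theta$. A function is \emph{affine along $v$} if its value at $F+\epsilon v$ is affine in $\epsilon$ near zero.

The first lemma uses the random mixture argument of \citet{RobinsRitov}. \citet{Ying} uses convexity in the opposite direction, as a sufficient condition for robustness.

\begin{lemma}\label{l:mix}
Suppose that $\theta$ has surjective differential on $U$ and that $(\theta,\cE)$ is adequate for $\Delta$. Let $F\in U$ and $v\in V(\theta,F)$. Then $f$ is affine along $v$. For each cell $(a,y)\notin\cE$, it is also affine along the vector that equals $dt_{ay}(v)$ in that cell and zero elsewhere. The same statements hold for $\Delta_1$ and $f_1$.
\end{lemma}

\noindent\emph{Proof.} Let $P(F,\pi)$ be the law of $(A,Y,R,RL)$. It has linear coordinates $(G,X)$, where $X_{aly}=\pi_{ay}F_{aly}$. On the open simplex of such laws,
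\[
F_{aly}(P)=G_{ay}X_{aly}\Big/\sum_{l'}X_{al'y},
\]
so $\tilde f(P)=f\{F(P)\}$ is real analytic.

Choose a compact neighborhood $K\subset U$ of $F$ that is a product of convex sets in the coordinates $G$ and $t_{ay}$. Let $\mathcal S$ be the set of laws $P(F',\pi')$ such that $F'\in K$, $\theta(F')=\theta(F)$, $1/4\le\pi'\le3/4$, and $\pi'=1/2$ on $\cE$. Take a finite convex combination $\bar P=\sum_iw_iP_i$ of members of $\mathcal S$. Each of $G$, $t_{ay}$ and $\pi_{ay}$ under $\bar P$ is a convex combination of its values under the $P_i$. Hence $F(\bar P)\in K$, and the missingness probabilities of $\bar P$ lie in $[1/4,3/4]$.

We compare two ways of generating data. In the first, the conditional law given $C=c$ is $\bar P$ for every $c$. In the second, we divide the range of $C$ into $n^3$ sets of equal probability, and independently assign to each set the conditional law $P_i$ with probability $w_i$. The first law and every realization of the second belong to the class over which the estimator is uniformly consistent. When $C_1,\ldots,C_n$ fall in distinct sets, the two schemes give the same conditional law of the sample. The two laws of the sample are therefore within $1/n$ in total variation.

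The estimand equals $\tilde f(\bar P)$ in the first scheme. In the second it converges in probability to $\sum_iw_i\tilde f(P_i)$. Uniform consistency forces
\[
\tilde f\Big(\sum_iw_iP_i\Big)=\sum_iw_i\tilde f(P_i).
\]
For $\Delta_1$ both limits are divided by $\bar P(A=1)$, and the same identity follows. Thus $\tilde f$ is affine on the convex hull of $\mathcal S$. By analyticity it is affine on the intersection of the affine hull of $\mathcal S$ with the open simplex. Let $H$ be the space of directions of this affine hull.

Let $v\in\ker d\theta(F)$, and choose a curve $F_\epsilon$ through $F$ with velocity $v$ on which $\theta$ is constant. The velocity of $P(F_\epsilon,1/2)$ belongs to $H$. Since $P(\cdot,1/2)$ is linear, $f$ is affine along $v$.

Now let $(a,y)\notin\cE$. Changing $\pi_{ay}$ alone shows that $H$ contains the vector whose $G$ coordinates are zero and whose $X$ coordinates equal $t_{ay}(F_\epsilon)$ in that cell and zero elsewhere. Differentiation shows that $H$ contains the corresponding vector formed from $\tau=dt_{ay}(v)$. The entries of $\tau$ sum to zero. Moving from $P(F,1/2)$ in this direction therefore leaves $G$ and $\pi$ unchanged and moves $F$ linearly along $\tau$. So $f$ is affine along $\tau$.

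Finally, adding a multiple of $F$ to $v$ leaves $dt_{ay}(v)$ unchanged, and by homogeneity $f$ remains affine along $v$. \qed

\section*{Lines on Which the Effect Is Affine}

From now on we identify a direction $v$ with the array $\gamma$ given by $v_{aly}=\gamma_{aly}F_{aly}$. Define the linear functionals
\begin{align*}
\alpha_{al}&=E_F(\gamma_{alY}\mid A=a,L=l),\qquad x_l=\alpha_{1l}-\alpha_{0l},\\
b_{al}&=u_{1-a,l}\cov_F(Y,\gamma_{alY}\mid A=a,L=l).
\end{align*}
Then $d\logit p_l=x_l$ and $dm_{al}=b_{al}/u_{1-a,l}$. Also, $dt_{ay}(v)=0$ if and only if $\gamma_{aly}$ does not depend on $l$. Since $r\ge2$, the $4k$ functionals $\alpha_{al}$ and $b_{al}$ are linearly independent.

\begin{lemma}\label{l:line}
The function $f$ is affine along $v$ if and only if
\begin{equation}\label{e:flat}
\sum_{(a,l):\ \alpha_{al}=z}x_lb_{al}=0\qquad\text{for every }z\in\RR.
\end{equation}
The same holds for $f_1$ with the sum restricted to $a=0$.
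\end{lemma}

\noindent\emph{Proof.} Along $F+\epsilon v$,
\[
u_{al}(\epsilon)=u_{al}(1+\epsilon\alpha_{al}),\qquad
m_{al}(\epsilon)=m_{al}+\frac{\epsilon\,b_{al}}{u_{1-a,l}(1+\epsilon\alpha_{al})}.
\]
The product $u_{al}(\epsilon)m_{al}(\epsilon)$ is affine. The product $u_{1-a,l}(\epsilon)m_{al}(\epsilon)$ is an affine function plus $\epsilon^2(\alpha_{1-a,l}-\alpha_{al})b_{al}/(1+\epsilon\alpha_{al})$. Therefore
\[
f(F+\epsilon v)=f(F)+\epsilon\,df(v)-\epsilon^2\sum_{a,l}\frac{x_lb_{al}}{1+\epsilon\alpha_{al}}.
\]
For $f_1$ only the terms with $a=0$ occur. The functions $\epsilon\mapsto(1+\epsilon z)^{-1}$ are linearly independent for distinct $z$, which proves the lemma. \qed

Let $\Gamma_\cE$ be the space of arrays $\gamma$ such that $\gamma_{aly}$ does not depend on $l$ when $(a,y)\notin\cE$. This space does not depend on $F$.

\begin{lemma}\label{l:impute}
For generic $F$ the following holds. If $\theta$ has surjective differential on a neighborhood $U$ of $F$, and $(\theta,\cE)$ is adequate for $\Delta$, then $V(\theta,F)\subset\Gamma_\cE$. If it is adequate for $\Delta_1$, then $dt_{0y}$ vanishes on $V(\theta,F)$ for each control cell $(0,y)\notin\cE$.
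\end{lemma}

\noindent\emph{Proof.} For a cell $(a,y)$ and a nonempty set $I$ of levels, $\sum_{l\in I}u_{1-a,l}(y-m_{al})$ is a nonzero rational function of $F$. For generic $F$, none of these finitely many sums vanishes.

Let $\tau\ne0$ be a direction supported in the cell $(a,y)$. For this direction $\alpha_{1-a,l}=0$ and $b_{al}=u_{1-a,l}(y-m_{al})\alpha_{al}$. Choose a nonzero value $z$ taken by $\alpha_{al}$ and put $I=\{l:\alpha_{al}=z\}$. The sum in (\ref{e:flat}) is
\[
\pm z^2\sum_{l\in I}u_{1-a,l}(y-m_{al})\ne0 .
\]
So $f$ is not affine along $\tau$, and neither is $f_1$ if $a=0$. Now apply Lemma \ref{l:mix}. \qed

\section*{The Dimension of an Adequate Submodel}

Condition (\ref{e:flat}) allows cancellation between levels of $L$, so an adequate submodel need not fix $p_l$ or $m_{al}$ at any given level. We show that at a generic law such cancellation gains no dimension. The method is to fix the direction and count the conditions that it imposes on $F$.

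\begin{lemma}\label{l:subm}
Fix $\gamma$, and let $D$ be the set of pairs $(a,l)$ for which $\gamma_{aly}$ is constant in $y$. The map $F\mapsto(\alpha_{al},b_{al})_{(a,l)\notin D}$ has surjective differential throughout the positive orthant.
\end{lemma}

\noindent\emph{Proof.} Use as coordinates the masses $u_{al}$ and the conditional laws $\rho_{al}$ of $Y$ given $(a,l)$. The pair $(\alpha_{al},b_{al})$ depends only on $(\rho_{al},u_{1-a,l})$. These groups of coordinates are disjoint, so it suffices to treat one pair $(a,l)\notin D$. We drop its subscripts.

Since $\gamma_y$ is not constant, $\alpha$ has nonzero differential in $\rho$. If $b\ne0$, varying $u_{1-a,l}$ changes $b$ and not $\alpha$, so the rank is two.

Suppose that $b=0$. Up to additive constants, the gradients in $\rho$ of $\alpha$ and of the covariance are $\gamma_y-\alpha$ and $(y-m)(\gamma_y-\alpha)$. If the rank were one, there would be constants $\kappa,\kappa'$ such that
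\[
(y-m-\kappa)(\gamma_y-\alpha)=\kappa'\qquad\text{for all }y.
\]
Taking the mean under $\rho$ gives $\kappa'=0$. Hence $\gamma_y=\alpha$ for all but at most one $y$. Since $\alpha$ is the mean of $\gamma_Y$ and $\rho$ has full support, $\gamma_y$ is constant. This is a contradiction. \qed

We also use the following standard fact. It follows by applying Hardt's triviality theorem \citep[Theorem 9.3.2]{BCR} to the two coordinate projections.

\medskip\noindent\textbf{Fiber dimension.} \emph{Let $\mathcal I$ be a semialgebraic set of pairs $(F,\gamma)$, with $F$ in the positive orthant and $\gamma$ in a linear space of dimension $w$. Suppose that for each $\gamma$ the set $\{F:(F,\gamma)\in\mathcal I\}$ has codimension at least $h$. Then, for $F$ outside a semialgebraic set of lower dimension, $\{\gamma:(F,\gamma)\in\mathcal I\}$ is empty or has dimension at most $w-h$.}

\medskip\noindent Our sets $\mathcal I$ are unchanged when $F$ is rescaled, so the conclusion holds for generic $F\in\cF$.

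\begin{lemma}\label{l:dim}
For generic $F$ the following holds for every $\cE$. Let $V\subset\Gamma_\cE$ be a linear space all of whose members satisfy (\ref{e:flat}). Let $\sigma$ be the number of levels $l$ for which $x_l$ vanishes on $V$. Then at least one of the following is true:
\begin{enumerate}
\item[(I)] $\dim V\le2r-2k+\sigma+(k-1)|\cE|$;
\item[(II)] $\dim V\le r+1-k+(k-1)|\cE|$ and $|\cE|\le r$;
\item[(III)] $\dim V\le2$.
\end{enumerate}
In each case $\dim V\le2kr-k$.
\end{lemma}

\noindent\emph{Proof.} The \emph{type} of $(F,\gamma)$ consists of the set $D$ of Lemma \ref{l:subm} and the partition of the $2k$ pairs $(a,l)$ into classes with equal $\alpha_{al}$. Call a level $l$ \emph{tied} if $(0,l)$ and $(1,l)$ are in the same class, that is, if $x_l=0$. Let $\sigma'$ be the number of tied levels with neither pair in $D$. Let $\Gamma_{\cE,D}$ be the subspace of $\Gamma_\cE$ in which $\gamma_{aly}$ is constant in $y$ for all $(a,l)\in D$.

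Fix $\cE$ and a type. Let $\mathcal I$ be the set of $(F,\gamma)$ of this type such that $\gamma\in\Gamma_{\cE,D}$ and (\ref{e:flat}) holds. This set is semialgebraic.

Fix $\gamma$. For $(a,l)\in D$, the value $\alpha_{al}$ does not depend on $F$, and $b_{al}=0$. Consider the possible values of $(\alpha_{al},b_{al})_{(a,l)\notin D}$. The coordinates $\alpha$ have one degree of freedom for each class disjoint from $D$. Given $\alpha$, each such class that contains a pair from an untied level imposes a nontrivial linear equation (\ref{e:flat}) on $b$. Equations from different classes involve disjoint coordinates. Every other class disjoint from $D$ contains both pairs of a tied level, so there are at most $\sigma'$ of them. The possible values therefore form a set of dimension at most $2k-|D|+\sigma'$ in a space of dimension $2(2k-|D|)$.

By Lemma \ref{l:subm}, $\{F:(F,\gamma)\in\mathcal I\}$ has codimension at least $2k-|D|-\sigma'$. There are finitely many types and sets $\cE$, so for generic $F$ the fiber dimension bound applies to all of them at once. Outside finitely many proper subspaces, all members of $V$ have the same type, and this type has $\sigma$ tied levels. For this type,
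\begin{equation}\label{e:count}
\dim V\le\dim\Gamma_{\cE,D}+|D|-2k+\sigma'.
\end{equation}

We bound $\dim\Gamma_{\cE,D}+|D|$ one treatment arm at a time. Suppose that arm $a$ contains $n_a$ cells of $\cE$ and $d_a$ pairs of $D$. Its part of $\Gamma_\cE$ has dimension $r+(k-1)n_a$. If $d_a=0$, the arm contributes exactly this amount. If $n_a\ge1$, choose $(a,y^*)\in\cE$ and $y'\ne y^*$. The $d_a$ equations $\gamma_{aly^*}=\gamma_{aly'}$, $(a,l)\in D$, are linearly independent on $\Gamma_\cE$, so the arm contributes at most $r+(k-1)n_a$.

The remaining case is $n_a=0$ and $d_a\ge1$. We call such an arm \emph{rigid}. In a rigid arm $\gamma_{aly}$ is constant in both $l$ and $y$. Thus $d_a=k$, the arm contributes $1+k$, and $\sigma'=0$.

Inequality (\ref{e:count}) now gives (I), (II) or (III) according as there are zero, one or two rigid arms. The last claim follows from $\sigma\le k$ and the bounds on $|\cE|$. \qed

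\section*{Proof of Result \ref{r:ace}. The Lower Bound}

Take a doubly robust parametrization for $\Delta$ on $U$, and choose a generic $F\in U$. Put $V_j=V((\theta_0,\theta_j),F)$ for $j=1,2$. By Lemmas \ref{l:mix}--\ref{l:impute}, Lemma \ref{l:dim} applies to $V_j$ and $\cE_j$. Let $\sigma_j$ be the corresponding value of $\sigma$.

Coherence gives $V_1+V_2=V(\theta_0,F)$, which has codimension $s$. Both spaces contain $F$, so
\begin{equation}\label{e:s1}
s\ge2kr+1-\dim V_1-\dim V_2 .
\end{equation}
At least $\sigma_1+\sigma_2-k$ of the independent functionals $x_l$ vanish on both spaces, so also
\begin{equation}\label{e:s2}
s\ge\sigma_1+\sigma_2-k .
\end{equation}
We have $|\cE_1|+|\cE_2|\le2r+q$. There are four cases.

\medskip\noindent Case 1: one of the spaces satisfies (III). The other has dimension at most $2kr-k$, and (\ref{e:s1}) gives $s\ge k-1$.

\medskip\noindent Case 2: both satisfy (I). Then (\ref{e:s1}) gives $s\ge4k+1-2r-(k-1)q-\sigma_1-\sigma_2$. Adding (\ref{e:s2}) gives
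\[
2s\ge3k+1-2r-(k-1)q .
\]

\noindent Case 3: one satisfies (I) and the other (II). Using $\sigma_j\le k$ in (\ref{e:s1}) gives $s\ge2k-r-(k-1)q$.

\medskip\noindent Case 4: both satisfy (II). Then $s\ge2k-1-(k-1)q$, which exceeds the bound of Case 3.

\medskip For $q=0$, Cases 2--4 give $s\ge\lfloor3k/2\rfloor+1-r$, because $\lceil(3k+1)/2\rceil=\lfloor3k/2\rfloor+1\le2k$. For $q=1$, every case gives $s\ge k+1-r$, because $r\ge2$. Together with $s\ge0$, this proves the lower bound. \qed

\section*{Proof of Result \ref{r:ace}. The Constructions}

\begin{lemma}\label{l:adeq}
Suppose that under every law in $\mathcal M(\theta,\cE)$, either $\pi_{ay}$ or $t_{ay}$ is constant in $c$ in each cell, and either $p_l$ or $(m_{0l},m_{1l})$ is constant in $c$ at each level. Then $(\theta,\cE)$ is adequate for $\Delta$. For $\Delta_1$ the condition on $m_{1l}$ may be dropped.
\end{lemma}

\noindent\emph{Proof.} Let $\bar P$ be the marginal law of $(A,Y,R,RL)$. The condition on the cells implies $R\perp L\mid A,Y$, so $F(\bar P)=E(F_C)$. The set on which $p_l$, or $(m_{0l},m_{1l})$, takes a given value is convex, and the $l$th term of $f$ is linear on it. Hence $f\{F(\bar P)\}=E\{f(F_C)\}$. Estimate $\bar P$ by the empirical frequencies. Its entries are bounded away from zero over the class in the definition of adequacy, so substitution gives a uniformly consistent estimator. The argument for $f_1$ is the same. \qed

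All submodels in (A)--(D) satisfy Lemma \ref{l:adeq}. Adding cells to $\cE_2$ preserves adequacy, so (D) covers every $q\ge2$. It remains to prove coherence. All blocks are invariant to rescaling $F$, so we may compute ranks on $\RR^{2kr}$. The blocks in (A) are global smooth coordinates on $\cF$.

\medskip\noindent\emph{Construction (B).} Put $j=k-|S|$, so that $2r-k-2j\ge1$. The differential of $t$ is surjective, and its kernel $\Gamma_\emptyset$ has dimension $2r$. Let $N\subset\Gamma_\emptyset$ be the common kernel of the $k+2j$ functionals $x_l$, for all $l$, and $b_{0l},b_{1l}$, for $l\notin S$. We must show that $\dim N\le2r-k-2j$ for generic $F$.

For a fixed $\gamma$ that is nonconstant in both arms, these equations have codimension $k+2j$ in $F$, by Lemma \ref{l:subm}. If $N$ contains such a $\gamma$, these arrays form an open subset of $N$, and the fiber dimension bound gives the claim.

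Otherwise, there is one arm in which every member of $N$ is constant. Suppose that some member is nonconstant in the other arm. For such a fixed $\gamma$, the equations have codimension $k+j$ in $F$. The arrays that are constant in the first arm form a space of dimension $r+1$, so $\dim N\le r+1-k-j$. Since $N$ contains the constant arrays, $r\ge k+j\ge j+1$. Hence $r+1-k-j\le2r-k-2j$.

Finally, if every member of $N$ is constant in each arm, then $x_l=0$ gives $\dim N=1$.

\medskip\noindent\emph{Construction (C).} Let $\cE_2=\{(0,y^*)\}$. The treated law and the laws $t_{0y}$, $y\ne y^*$, have a surjective joint differential. Its kernel contains the directions with $v_{1ly}=0$, with $v_{0ly}=\gamma_yF_{0ly}$ for $y\ne y^*$, and with $v_{0ly^*}$ arbitrary. The last coordinates allow $(x_1,\ldots,x_k)$ to take any value. When they are chosen to make $x=0$,
\[
u_{0l}\,dm_{0l}(v)=\sum_{y\ne y^*}(y-y^*)\gamma_yF_{0ly}.
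\]
At most $r-1$ levels lie outside $S$. For generic $F$ the matrix $(F_{0ly})_{l\notin S,\,y\ne y^*}$ therefore has full row rank, which proves coherence.

\medskip\noindent\emph{Construction (D).} Directions supported in the two cells of $\cE_2$ leave the treated law and the other $t_{0y}$ fixed. At each level, the two free coordinates give arbitrary values to $\sum_yv_{0ly}$ and $\sum_yyv_{0ly}$, and hence to $dp_l$ and $dm_{0l}$. This proves coherence at every $F$. \qed

\section*{Proofs of Results \ref{r:ett} and \ref{r:quad}}

\noindent\emph{Proof of Result \ref{r:ett}.} The first submodel is adequate by Lemma \ref{l:adeq}. In the second, $g$ and $e$ are constant in $c$. Under the marginal law $\bar P$, the control law is the same $g$, and $t_{1y}$ is a weighted average of its values given $C$. Hence $e_y$ is also unchanged. Since $f_1(F)=\sum_yG_{1y}(y-e_y)$, we have $f_1\{F(\bar P)\}=E\{f_1(F_C)\}$. Adequacy follows as in Lemma \ref{l:adeq}.

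The differential of $g$ is surjective and vanishes on directions supported in the treated arm. On those directions, $dp_l$ and $de_y$ are nonzero multiples of
\[
\sum_yv_{1ly}\qquad\text{and}\qquad\sum_lv_{1ly}(m_{0l}-e_y).
\]
A linear relation among them has coefficients with $\xi_l+\zeta_y(m_{0l}-e_y)=0$ for all $l$ and $y$. If $e_y$ is not constant, neither is $m_{0l}$. Subtracting the equations for two levels with different $m_{0l}$ shows that $\zeta_y$ is a constant $\zeta$. Then $\zeta e_y$ does not depend on $y$, so $\zeta=0$ and $\xi=0$. This proves coherence. Finally, $e_y-e_{y'}$ is a nonzero rational function of $F$ for $y\ne y'$, so the condition holds generically. \qed

\noindent\emph{Proof of Result \ref{r:quad}.} For $\Delta$, the submodels $(\theta_1,\text{all cells})$ and $((\theta_2,\theta_3),\emptyset)$ of a quadruply robust parametrization form a doubly robust one with $s=q=0$. Result \ref{r:ace} then forces $r>3k/2$. Conversely, if $r>3k/2$, then $S$ is empty in (B), so $(p,(m_0,m_1),t)$ is generically coherent. The four submodels are adequate by Lemma \ref{l:adeq}.

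For $\Delta_1$, take a quadruply robust parametrization and a generic $F\in U$. Put $V_j=V(\theta_j,F)$. Coherence gives
\[
\RR^{2kr}=V_1+V_2=(V_1\cap V_2)+(V_1\cap V_3)+(V_2\cap V_3).
\]
By Lemmas \ref{l:mix} and \ref{l:line}, the quadratic form $\sum_lx_lb_{0l}$ vanishes on $V_1$ and on $V_2$. With respect to this form, a member of $V_1\cap V_2$ is orthogonal to $V_1+V_2$, which is the whole space. The functionals $x_l$ and $b_{0l}$ are independent, so $b_0=(b_{01},\ldots,b_{0k})$ vanishes on $V_1\cap V_2$.

On $V_1\cap V_3$ and $V_2\cap V_3$, Lemma \ref{l:impute} shows that $\gamma_{0ly}$ does not depend on $l$. On such arrays $b_0$ has rank at most $r-1$, because it vanishes when $\gamma_{0ly}$ is constant. But $b_0$ has rank $k$ on $\RR^{2kr}$. Hence $k\le r-1$.

Conversely, let $r>k$. On $\Gamma_\emptyset=\ker dt$, the map $(b_0,x)$ is surjective if the $k\times r$ matrices $\{(y-m_{0l})F_{0ly}\}$ and $(F_{1ly})$ have rank $k$. Indeed, the control part of $\gamma$ can then be chosen to give any $b_0$, and the treated part to give any $x$. Label the outcome values $y_1,\ldots,y_r$, and consider a boundary law under which $Y$ given $(a,l)$ has support $\{y_l,y_r\}$. The first $k$ columns of both matrices are then diagonal and nonsingular. By continuity the two minors are nonzero rational functions on $\cF$, so $(p,m_0,t)$ is generically coherent. Lemma \ref{l:adeq} gives adequacy. \qed

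\section*{Proofs of Results \ref{r:inf} and \ref{r:ettinf}}

A star denotes the limit of a fitted function. For an integrable function $h$ of the full data, Assumption \ref{a:mar} gives
\begin{equation}\label{e:aug}
E(\cA^*h-h\mid A,Y,C)=\Big(\frac\pi{\pi^*}-1\Big)\big\{E_t(h\mid A,Y,C)-E_{t^*}(h\mid A,Y,C)\big\}.
\end{equation}
Direct calculation also gives
\begin{align}
E(\varphi^*\mid L,C)-(m_1-m_0)&=(p-p^*)\Big(\frac{m_1-m_1^*}{p^*}+\frac{m_0-m_0^*}{1-p^*}\Big),\label{e:b1}\\
E(\varphi_1^*\mid L,C)-p(m_1-m_0)&=(p-p^*)\,\frac{m_0-m_0^*}{1-p^*}.\label{e:b2}
\end{align}
Under the regularity conditions, it suffices to show that the limiting equation for the effect is unbiased.

\medskip\noindent\emph{Proof of Result \ref{r:inf}.} Each correct model fitted by maximum likelihood converges to the truth. In every cell one factor in (\ref{e:aug}) is therefore zero, so $E(\cA^*h)=E(h)$. The equations for $p_l$ and $m_{al}$ thus have the same population roots as with complete data, and each correct model among them also converges to the truth. The right sides of (\ref{e:b1}) and (\ref{e:b2}) then vanish at every level, under the respective hypotheses. \qed

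\noindent\emph{Proof of Result \ref{r:ettinf}.} If $\pi$ is correct, the expression in square brackets in (\ref{e:ett}) has limiting mean $E(\varphi_1^*)$. Under (i), $p^*=p$. Under (iii), $m_0^*=m_0$. In either case (\ref{e:b2}) shows that the mean is $\Delta_1\pr(A=1)$.

Under (ii), $g^*=g$, so $m_0^*=m_0$ and $t^*=t$ among the controls. By Assumption \ref{a:mar}, $E(m_0\mid R=1,A=1,Y,C)=e$, so $e^*=e$. The treated term then has mean $E\{A(Y-e)\}=\Delta_1\pr(A=1)$. By (\ref{e:aug}), the control term has mean $E\{(1-A)p^*(Y-m_0)/(1-p^*)\}=0$.

Suppose that all four models are correct. The population equation for the effect still holds if the parameters of any one model are moved, because either $(\pi,p)$ or $(g,e)$ remains true. Its derivative in the nuisance parameters is therefore zero. The influence function of $\tilde\Delta_1$ is $(\cA\varphi_1-A\Delta_1)/\pr(A=1)$, which is the efficient influence function in the nonparametric model \citep[see][]{Evans}. \qed

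\section*{Proofs of Results \ref{r:cont} and \ref{r:binary}}

\noindent\emph{Proof of Result \ref{r:cont}.} Work conditionally on $C=c$. Let the odds of treatment be $E_g\{p/(1-p)\}$. Give the controls the law $g$. Among the treated, let $L$ have density proportional to $p/(1-p)$ with respect to its law under $g$. By Bayes' rule the propensity score is $p$.

Among the treated, $M=m_0(L,c)$ is integrable and nondegenerate. Let $T=M+\varepsilon$, with $\varepsilon$ an independent standard normal variable, and put
\[
Y=\{E(M\mid T)-\beta_0(c)\}/\beta_1(c).
\]
Iterated expectation gives $E(M\mid Y)=\beta_0(c)+\beta_1(c)Y$. The derivative of $E(M\mid T)$ with respect to $T$ is $\operatorname{var}(M\mid T)>0$, so $Y$ is continuously distributed. Finally, generate $R$ from $\pi$. \qed

\noindent\emph{Proof of Result \ref{r:binary}.} Fix $c$, and write $\delta=\phi_2\nu_2$ and $\eta_a=\logit\pr(L=1\mid A=a,C=c)$. The imputation model holds if and only if, in arm $a$, the log likelihood ratio of $Y$ for $L=1$ against $L=0$ is
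\[
Z=\phi_0+\phi_1a+\phi_2Y+\phi_3c-\eta_a .
\]
Put $d_a=\eta_a-\{\phi_0+\phi_1a+\phi_3c+\phi_2(\nu_0+\nu_1a+\nu_3c)\}$. The outcome model says that $Z$ has mean $-d_a$ when $L=0$ and mean $\delta-d_a$ when $L=1$. The propensity model requires $\eta_1-\eta_0=\lambda_1$, that is,
\[
d_1-d_0=\lambda_1-\phi_1-\phi_2\nu_1 .
\]
Its remaining term $\lambda_0+\lambda_2c$ can always be matched by the choice of $\pr(A=1\mid C=c)$.

If the three models hold, then $d_a$ and $\delta-d_a$ are Kullback--Leibler divergences between two distinct laws. Hence $0<d_a<\delta$, and $|d_1-d_0|<\delta$.

Conversely, under the stated inequality we can choose $d_0,d_1\in(0,\delta)$ with the required difference and not depending on $c$. This determines $\eta_0$ and $\eta_1$. For $d\in\{d_0,d_1\}$, define
\[
h(z)=\big(z+d,\ (z-\delta+d)\exp(z),\ \exp(z)-1\big).
\]
It suffices to find a positive density $\rho$ with $\int h\rho=0$. We can then give $Z$ the density $\rho(z)$ when $L=0$ and $\exp(z)\rho(z)$ when $L=1$, and solve for $Y$.

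As $\rho$ ranges over the positive densities that integrate $h$, the vectors $\int h\rho$ form a convex subset of $\RR^3$. If this set omitted zero, there would be $\kappa\ne0$ with $\kappa^T\int h\rho\ge0$ for all such $\rho$. Normal densities with vanishing variance would then give $\kappa^Th(z)\ge0$ for every $z$. Letting $z\to-\infty$ gives $\kappa_1\le0$, and letting $z\to\infty$ gives $\kappa_2\ge0$. At $z=0$ we have $\kappa_1d-\kappa_2(\delta-d)\ge0$, so $\kappa_1=\kappa_2=0$. Since $\exp(z)-1$ changes sign, $\kappa_3=0$ as well. This contradiction completes the proof. \qed

\end{document}
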